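# A Sharp Threshold for the Active-Set Estimate in Frank-Wolfe Methods over the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** The active-set Frank-Wolfe method of Cristofari, De Santis, Lucidi and Rinaldi sets a variable to zero when it is at most $\epsilon$ times its estimated multiplier. Its theory says how small $\epsilon$ must be to obtain descent. We ask how large $\epsilon$ must be to stop zigzagging. To make every $\epsilon$ usable, we add a line search to the zeroing step, which changes nothing in the original range of $\epsilon$. At a unique global minimizer that is not a vertex and satisfies the strong second-order sufficient condition, there is a sharp threshold $\epsilon^*$. It is zero under strict complementarity, and otherwise it is the reciprocal of the least Pareto eigenvalue of a reduced Hessian. For $\epsilon>\epsilon^*$, the local rate is linear. For $\epsilon<\epsilon^*$, the error is $\Theta(1/k)$ from an open set of starting points. Consequently, at such a minimizer, strict complementarity is necessary for the local linear convergence of the original method. For strongly convex objectives, choosing $\epsilon$ by sorting gives a linear decrease at every iteration.

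**Keywords.** Active-set methods. Frank-Wolfe. Unit simplex. Degeneracy. Copositivity.

**AMS subject classifications.** 65K05. 90C25. 90C30.

## 1 Introduction

Consider the problem

$$\min_{x\in\Delta} f(x),\qquad \Delta=\{x\in\mathbb R^n:\ e^Tx=1,\ x\ge0\},\tag{1}$$

where $n\ge2$, $f\in C^1(\mathbb R^n)$, and $\nabla f$ has Lipschitz constant $L>0$ on $\Delta$.

The framework of [1] estimates $x_i$ to be active when $x_i\le\epsilon\,\nabla f(x)^T(e_i-x)$. At each iteration, it transfers the mass of these variables to a variable with least partial derivative, and then takes a step in the remaining variables. We call AS-FW the version in which this second step follows the plain Frank-Wolfe direction.

The transfer is shown to decrease $f$ for $\epsilon\le1/(2nL)$ in [1], and for $\epsilon<2/(nL)$ in [2]. The latter paper, which is the closest to ours, also proves an asymptotic linear rate for AS-FW under strict complementarity.

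These conditions bound $\epsilon$ only from above. However, the transfer is also the only protection that AS-FW has against zigzagging, and it is triggered less often when $\epsilon$ is small. This suggests a question that does not seem to have been raised:

> *How large must $\epsilon$ be for the estimate to stop the zigzagging?*

We answer it at a unique global minimizer that is not a vertex and satisfies the strong second-order sufficient condition. The transfer is equipped with an Armijo line search, which accepts the full step whenever $\epsilon\le1/(nL)$. We identify an explicit number $\epsilon^*$ with the following properties.

- If $\epsilon>\epsilon^*$, the method converges linearly near the solution, with or without strict complementarity (Theorem 1).
- If $\epsilon<\epsilon^*$, the error is $\Theta(1/k)$ from an open set of starting points (Theorem 3). The lower bound does not depend on how the mass is shared among variables with nonpositive multipliers, or on which Armijo steps are taken (Theorem 2).
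- If strict complementarity fails, then $\epsilon^*\ge2/(3L)$. Every parameter allowed in [1, 2] is then below the threshold (Corollary 1).

Section 2 defines $\epsilon^*$ and proves an error bound. Section 3 states the algorithm and relates it to earlier methods. The rates are proved in Section 4. Section 5 describes a further obstruction on the $\ell_1$-ball. The examples of Section 6 show that the line search cannot be replaced by any monotone zeroing rule, that the Hessian does not decide the case $\epsilon=\epsilon^*$, and that recognizing the slow regime is NP-hard. Section 7 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the unit vectors, $e$ for the vector of ones, and $x_I$ for the subvector indexed by $I$. Open subsets of $\Delta$, or of one of its faces, are meant in the relative topology. Given a global minimizer $x^*$, we set $h(x)=f(x)-f(x^*)$.

## 2 Active-set estimate and critical parameter

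The multiplier functions and the estimates of [1], which follow the approach of [3], are

$$\mu_i(x)=\nabla f(x)^T(e_i-x),\qquad A_\epsilon(x)=\{i:\ x_i\le\epsilon\mu_i(x)\},\qquad N_\epsilon(x)=\{i:\ x_i>\epsilon\mu_i(x)\}.$$

We also use the Frank-Wolfe gap $g(x)=-\min_i\mu_i(x)\ge0$, which vanishes exactly at stationary points, and the sums

$$a_\epsilon(x)=\sum_{i\in A_\epsilon(x)}x_i\mu_i(x),\qquad m_\epsilon(x)=\sum_{i\in A_\epsilon(x)}x_i.$$

All terms of these sums are nonnegative. Since $\sum_ix_i\mu_i(x)=0$, we have

$$\mu_i(x)\ge-g(x),\qquad x_i\mu_i(x)\le g(x),\qquad i=1,\dots,n.\tag{2}$$

At a minimizer $x^*$, we split the indices into free, degenerate and strictly complementary ones:

$$F=\{i:\ x_i^*>0\},\qquad D=\{i:\ x_i^*=\mu_i(x^*)=0\},\qquad P=\{i:\ \mu_i(x^*)>0\}.$$

Strict complementarity means $D=\emptyset$. We set $v_i=e_i-x^*$ and

$$T=\{d:\ e^Td=0,\ d_P=0\},\qquad K=\{d\in T:\ d_D\ge0\},\qquad \Delta'=\{x\in\Delta:\ x_P=0\}.$$

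Note that $\nabla f(x^*)$ is orthogonal to $T$, and that $v_i\in K$ for $i\notin P$.

**Assumption 1.** The point $x^*$ is the unique global minimizer of (1) and is not a vertex. The function $f$ is $C^2$ near $x^*$, and $H=\nabla^2f(x^*)$ is positive definite on $T$.

Convexity is not required. We equip $T$ with the inner product $\langle d,d'\rangle=d^THd'$ and the associated norm $\|\cdot\|_H$.

**Definition 1.** The *critical parameter* is $\epsilon^*=0$ if $D=\emptyset$. Otherwise it is $\epsilon^*=1/\theta$, where

$$\theta=\min\{\|d\|_H^2:\ d\in K,\ \|d_D\|=1\}>0.\tag{3}$$

### 2.1 Characterization of the critical parameter

Suppose $D\neq\emptyset$, and define the Schur complement $S$ by $u^TSu=\min\{\|d\|_H^2:\ d\in T,\ d_D=u\}$. Then $\theta=\min\{u^TSu:\ u\ge0,\ \|u\|=1\}$, which is the least Pareto eigenvalue of $S$ in the terminology of [4]. Equivalently, $\epsilon>\epsilon^*$ if and only if $\epsilon S-I$ is strictly copositive.

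Fix a minimizer $\bar d$ of (3) and let $U=\{i\in D:\ \bar d_i>0\}$, so that $\|\bar d_U\|=1$.

**Proposition 1.** *Let Assumption 1 hold and $D\ne\emptyset$.*

*(i) We have $\epsilon^*\ge2/(3L)$. If $f$ is $\sigma$-strongly convex on $\Delta$, then $\epsilon^*<1/\sigma$.*

*(ii) The product $\langle\bar d,v_i\rangle$ is zero for $i\in F$, equals $\theta\bar d_i$ for $i\in U$, and is nonnegative for $i\in D\setminus U$.*

*(iii) For every $\xi\in K$ with $\|\xi_U\|=1$,*

$$\|\xi-\bar d\|_H^2\le\Phi(\xi):=\|\xi\|_H^2-\theta+\theta\|\xi_U-\bar d_U\|^2.$$

*Proof.* (i) Every $d\in K$ is a feasible direction at $x^*$, so $d^THd\le L\|d\|^2$. Taking $d=e_i-(e_j+e_l)/2$, with $i\in D$ and distinct $j,l\in F$, gives $\theta\le3L/2$. Under strong convexity, $\theta\ge\sigma\|\bar d\|^2>\sigma$, because $\bar d_F\ne0$.

(ii) The function $\|d\|_H^2-\theta\|d_D\|^2$ is nonnegative on $K$ and vanishes at $\bar d$. For $i\notin P$, the point $\bar d+sv_i$ lies in $K$ for $s\ge0$. If $i\in F\cup U$, it also does so for small $s<0$. Differentiating at $s=0$ gives the claim.

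(iii) Since $\xi=\sum_{i\notin P}\xi_iv_i$, part (ii) gives $\langle\bar d,\xi\rangle\ge\theta\,\bar d_U^T\xi_U$. Hence

$$\|\xi-\bar d\|_H^2\le\|\xi\|_H^2+\theta-2\theta\,\bar d_U^T\xi_U=\Phi(\xi).\qquad\square$$

### 2.2 Error bound above the critical parameter

The next result shows that, above $\epsilon^*$, the error is controlled by two quantities, one for each step of the method.

**Proposition 2.** *Let Assumption 1 hold and $\epsilon>\epsilon^*$. There is $C>0$ such that, for all $x\in\Delta$ near $x^*$,*

$$h(x)\le C\big(a_\epsilon(x)+g(x)^2\big).\tag{4}$$

*Proof.* We omit the arguments of $a_\epsilon$, $g$ and $\mu_i$, and use asymptotic notation as $x\to x^*$. Let

$$z=x-x^*,\qquad \pi=\sum_{i\in P}x_i,\qquad w=z-\sum_{i\in P}x_iv_i.$$

Then $w\in K$, $w_D=x_D$ and $z=w+O(\pi)$.

Near $x^*$, the multipliers $\mu_i$ with $i\in P$ are bounded away from zero, and $P\subseteq A_\epsilon(x)$. Thus $\pi=O(a_\epsilon)$. By (2), we also have $\mu_i=O(g)$ for $i\in F$.

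Split the sum $\nabla f(x)^Tz=\sum_i\mu_iz_i$ over $A_\epsilon(x)\setminus F$, over $N_\epsilon(x)\setminus F\subseteq D$, and over $F$. This gives

$$\nabla f(x)^Tz\le a_\epsilon+\frac{\|w_D\|^2}{\epsilon}+O(g\|z\|).$$

On the other hand, $\nabla f(x^*)^Tz\ge0$ implies

$$\nabla f(x)^Tz\ge z^THz+o(\|z\|^2)=(1+o(1))\|w\|_H^2+O(\pi).$$

By Definition 1, $\|w_D\|^2\le\epsilon^*\|w\|_H^2$. Therefore

$$\big(1-\epsilon^*/\epsilon+o(1)\big)\|w\|_H^2\le O(a_\epsilon)+O(g\|w\|_H),$$

and so $\|w\|_H^2=O(a_\epsilon+g^2)$. To conclude, note that $h(x)\le\nabla f(x^*)^Tz+\frac L2\|z\|^2=O(\pi+\|w\|_H^2)$. $\square$

## 3 Algorithmic framework

Fix $\gamma\in(0,1/2)$ and $\delta\in(0,1)$. The *Armijo step* at $x$ along $d$ is the first number $\alpha$ among $1,\delta,\delta^2,\dots$ for which $y=x+\alpha d$ satisfies

$$f(y)\le f(x)+\gamma\nabla f(x)^T(y-x).\tag{5}$$

---

**Algorithm 1** AS-FW with a line search on the zeroing step

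Given $x^0\in\Delta$ and $\epsilon>0$, for $k=0,1,\dots$

1. If $g(x^k)=0$, stop.
2. Set $A^k=A_\epsilon(x^k)$ and $N^k=N_\epsilon(x^k)$, and pick $j\in\operatorname{Argmin}_i\nabla_if(x^k)$.
3. Set $p^k=\sum_{i\in A^k}x_i^k(e_j-e_i)$ and $\tilde x^k=x^k+\beta^kp^k$, where $\beta^k$ is the Armijo step.
4. Pick $\hat\imath\in\operatorname{Argmin}_{i\in N^k}\nabla_if(\tilde x^k)$ and set $d^k=e_{\hat\imath}-\tilde x^k$.
5. Set $x^{k+1}=\tilde x^k+\alpha^kd^k$, where $\alpha^k$ is the Armijo step if $\nabla f(\tilde x^k)^Td^k<0$, and zero otherwise.

---

Ties may be broken arbitrarily. AS-FW is obtained by always taking $\beta^k=1$.

### 3.1 Relation with the Frank-Wolfe method and its variants

For strongly convex objectives, the Frank-Wolfe method converges linearly to an interior solution [5], but it can zigzag towards a boundary solution [6, 7]. An example with exact order $1/k$ and zero gradient at the solution is given in [8, Theorem 7]. These lower bounds concern steps that can reduce a variable only by the common factor $1-\alpha^k$. They do not cover Step 3.

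Linear rates without strict complementarity are known for other variants [9, 10, 11, 12]. In particular, Garber and Hazan [9] also transfer the mass of several variables to the best one, selecting them by partial derivative under a mass budget. The degenerate indices can also be recognized near a solution by the technique of [13]. What is new here is the exact value of $\epsilon$ at which the estimate of [1] starts to prevent zigzagging.

### 3.2 Decrease obtained in one iteration

Let $\psi_\epsilon=\min\{a_\epsilon,\ a_\epsilon^2/(2Lm_\epsilon^2)\}$, with $\psi_\epsilon=0$ when $m_\epsilon=0$. With $A=A_\epsilon(x)$, we have $\|x_A\|^2\le\epsilon a_\epsilon$ and $m_\epsilon^2\le|A|\,\epsilon a_\epsilon$. Hence

$$\psi_\epsilon(x)\ge\min\Big\{1,\frac1{2nL\epsilon}\Big\}\,a_\epsilon(x).\tag{6}$$

**Lemma 1.** *Every iteration of Algorithm 1 satisfies*

$$f(x^k)-f(x^{k+1})\ge\gamma\delta\,\psi_\epsilon(x^k),\tag{7}$$

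$$f(x^k)-f(x^{k+1})\ge\gamma\min\Big\{\frac{g(x^k)}3,\ \frac{\delta g(x^k)^2}{18L}\Big\}.\tag{8}$$

*If $\epsilon\le1/(nL)$, then $\beta^k=1$, so that Algorithm 1 coincides with AS-FW.*

*Proof.* Consider a feasible direction $d$ with slope $-b<0$. By Lipschitz continuity, every step not exceeding $\min\{1,b/(L\|d\|^2)\}$ satisfies (5). The Armijo step thus decreases $f$ by at least $\gamma\min\{b,\delta b^2/(L\|d\|^2)\}$.

Drop the indices $k$ and $\epsilon$. Since $\mu_j(x)=-g<0$, we have $j\in N$, and

$$b:=-\nabla f(x)^Tp=a+mg,\qquad \|p\|^2=m^2+\|x_A\|^2\le\min\{2m^2,\ n\epsilon a\}.\tag{9}$$

This proves (7) and the last assertion, both of which are trivial when $p=0$.

Next, let $\tilde g=-\nabla f(\tilde x)^Td$. Using $j\in N$ and $\|\tilde x-e_j\|\le\sqrt2$, we get

$$\tilde g\ge\nabla f(\tilde x)^T(\tilde x-e_j)\ge g-\beta b-\sqrt2L\beta\|p\|\ge g-\beta b-2L\beta m.$$

So one of the following holds.

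- $\tilde g\ge g/3$. Then Step 5 gives (8), since $\|d\|^2\le2$.
- $\beta b\ge g/3$. Then Step 3 decreases $f$ by at least $\gamma g/3$.
- $2L\beta m\ge g/3$. Then Step 3 decreases $f$ by at least $\gamma\beta mg\ge\gamma g^2/(6L)$. $\square$

**Remark 1.** By (8), $g(x^k)\to0$ along every infinite run. All limit points are therefore stationary, whatever the value of $\epsilon$.

## 4 Convergence rate analysis

### 4.1 Linear rate above the critical parameter

**Theorem 1.** *Let Assumption 1 hold and $\epsilon>\epsilon^*$. There exist $q\in(0,1)$ and $\bar h>0$ such that every iteration of Algorithm 1 with $h(x^k)\le\bar h$ satisfies*

$$h(x^{k+1})\le q\,h(x^k).$$

*If $f$ is also convex on $\Delta$, every run reaches $x^*$ or converges to it linearly.*

*Proof.* The sublevel sets of $h$ shrink to $x^*$, so (4) holds whenever $h(x)$ is small enough. Since $g$ is bounded, (6)–(8) bound the decrease from below by a constant multiple of $a_\epsilon(x^k)+g(x^k)^2$. This proves the first assertion. The second follows from Remark 1 and the quadratic growth of $h$ at $x^*$ implied by Assumption 1. $\square$

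### 4.2 Sublinear rate below the critical parameter

By Proposition 1(ii), on the ray $x^*+t\bar d$ we have $\mu_i(x)\approx\theta x_i$ for $i\in U$. When $\epsilon\theta<1$, these variables are neither estimated active nor chosen by the Frank-Wolfe step.

The difficulty is to keep the iterates near this ray forever. The variables in $D\setminus U$ may be added and removed infinitely often, and the errors of the quadratic model need not be summable.

We overcome this with a variant of the boundedness theorem of Block and Levin [14]; see also [15, 16]. The principle, and the use of the subspaces spanned by the directions, come from that literature. We give a proof because our steps may overshoot and may combine several directions.

**Lemma 2.** *Let $V$ be a finite nonempty set of unit vectors in a finite-dimensional inner product space with norm $|\cdot|$, and let $\gamma>0$. There is $M>0$ with the following property. Let $\eta>0$, and let $\xi^{l+1}=\xi^l+s^l$ be a finite or infinite sequence such that, for each $l$,*

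*(a) $s^l$ is a nonnegative combination of vectors $v\in V$ with $\langle\xi^l,v\rangle\le\eta$;*

*(b) $|\xi^{l+1}|^2\le|\xi^l|^2-\gamma|s^l|^2+\eta^2$.*

*Then $|\xi^l|^2\le|\xi^0|^2+M\eta^2$ for all $l$.*

*Proof.* By scaling, assume $\eta=1$. Let $\mathcal E$ be the family of subspaces spanned by subsets of $V$, including $\{0\}$. Let $\omega$ be the least positive value of $\operatorname{dist}(v,E)$ over $v\in V$ and $E\in\mathcal E$. Define

$$c_0=0,\qquad R_r=1+\sqrt{c_r}+\sqrt{(c_r+1)/\gamma},\qquad c_{r+1}=c_r+(2R_r/\omega)^2,$$

and

$$\Lambda(\xi)=\max_{E\in\mathcal E}\big\{\operatorname{dist}(\xi,E)^2+c_{\dim E}\big\}.$$

With $M=\max_Ec_{\dim E}$, we have $|\xi|^2\le\Lambda(\xi)\le|\xi|^2+M$. It therefore suffices to show that a step $\xi'=\xi+s$ does not increase $\Lambda$.

Let $E$ attain the maximum at $\xi'$, let $r=\dim E$, and let $Q$ be the orthogonal projection onto $E^\perp$. If $\gamma|s|^2\ge c_r+1$, then (b) gives

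$$\Lambda(\xi')\le|\xi'|^2+c_r\le|\xi|^2\le\Lambda(\xi).$$

Suppose now that $\gamma|s|^2<c_r+1$, and let $v$ be one of the vectors in (a). Comparing $E$ with $\{0\}$ gives $|\xi'-Q\xi'|^2\le c_r$. Hence

$$\langle Q\xi',v\rangle\le\langle\xi,v\rangle+|s|+\sqrt{c_r}\le R_r.$$

If $v\in E$, this product is zero. If $v\notin E$, comparing $E$ with $E+\mathbb Rv$ gives

$$\langle Q\xi',v\rangle^2\ge|Qv|^2(c_{r+1}-c_r)\ge4R_r^2,$$

so the product is negative. It follows that $\langle Q\xi',s\rangle\le0$, and thus $|Q\xi|^2=|Q\xi'-Qs|^2\ge|Q\xi'|^2$. Again $\Lambda(\xi')\le\Lambda(\xi)$. $\square$

We prove the lower bound for a class of moves that contains those of Algorithm 1.

**Definition 2.** Let $\epsilon>0$ and $\gamma\in(0,1)$. A move from $x\in\Delta$ to $y\in\Delta$ is *admissible* if it satisfies (5) and is of one of the following types:

- (Z) $y_i<x_i$ only if $i\in A_\epsilon(x)$, and $y_i>x_i$ only if $\mu_i(x)\le0$;
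- (FW) $y=x+\alpha(e_i-x)$, with $\alpha\in[0,1]$ and $\mu_i(x)\le0$.

In both cases $\nabla f(x)^T(y-x)\le0$, so $f(y)\le f(x)$.

For $x\in\Delta'$ with $x_U\ne0$, set $t(x)=\|x_U\|$ and $\xi(x)=(x-x^*)/t(x)\in K$. For $\rho>0$, define

$$W(\rho)=\{x\in\Delta':\ 0<t(x)<\rho,\ \|\xi(x)-\bar d\|_H<\rho\}.$$

This truncated cone is open in $\Delta'$, contains $x^*+t\bar d$ for small $t>0$, and shrinks to $x^*$ as $\rho\to0$.

**Theorem 2.** *Let Assumption 1 hold, $0<\epsilon<\epsilon^*$ and $\gamma\in(0,1)$. For every sufficiently small $\rho>0$, there is $\rho_0\in(0,\rho]$ such that every sequence $y^0,y^1,\dots$ of admissible moves with $y^0\in W(\rho_0)$ satisfies, for all $l$,*

$$y^l\in W(\rho),\qquad U\cap A_\epsilon(y^l)=\emptyset,\qquad h(y^l)\ge\frac{c}{l+1}.$$

*The constant $c>0$ may depend on $y^0$, but not on the moves.*

*Proof.* For $x\in\Delta'$ tending to $x^*$, $z=x-x^*$ and $d\in T$, we have

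$$h(x)=\tfrac12\|z\|_H^2+o(\|z\|^2),\qquad \nabla f(x)^Td=\langle z,d\rangle+o(\|z\|)\|d\|.\tag{10}$$

In particular, uniformly for bounded $\xi(x)$,

$$\mu_i(x)/t(x)=\langle\xi(x),v_i\rangle+o(1)\quad\text{as }t(x)\to0,\qquad i\notin P.\tag{11}$$

By (10), compactness and uniqueness of the minimizer, there are $\kappa_1,\kappa_2>0$ with

$$\kappa_1\|x-x^*\|^2\le h(x)\le\kappa_2\|x-x^*\|^2\qquad\text{for all }x\in\Delta'.\tag{12}$$

*Step 1: choice of $\rho$.* By (11), Proposition 1(ii) and $\epsilon\theta<1$, for small $\rho$ every $x\in W(\rho)$ satisfies

$$\mu_i(x)>0\quad(i\in P\cup U),\qquad x_i>\epsilon\mu_i(x)\quad(i\in F\cup U).\tag{13}$$

We also take $\rho$ so small that $W(\rho)$ is bounded away from the vertices and lies in a convex neighborhood of $x^*$ in $\Delta'$ on which $f$ is strongly convex.

*Step 2: one move in scaled variables.* Consider an admissible move from $x\in W(\rho)$ to $y$. Write $t=t(x)$ and $\xi=\xi(x)$, and set $\alpha=0$ for a move of type (Z). All estimates below are uniform over such moves as $t\to0$.

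By (13), $y\in\Delta'$ and $y_U=(1-\alpha)x_U$. By $h(y)\le h(x)$ and (12), $\|y-x\|=O(t)$, and hence $\alpha=O(t)$. For small $t$, we therefore have

$$\alpha\le\tfrac12,\qquad t(y)=(1-\alpha)t,\qquad \xi_U(y)=\xi_U.\tag{14}$$

The scaled step $s=\xi(y)-\xi$ is

$$s=\sum_{i\notin P}\frac{y_i-x_i}{t}\,v_i\quad\text{for type (Z)},\qquad s=\frac{\alpha}{(1-\alpha)t}\,v_i\quad\text{for type (FW)}.$$

In both cases, $s$ is bounded and $s=(y-x)/t+O(t)$. A vector $v_i$ has a positive coefficient only if $\mu_i(x)\le0$, and a negative one only if $\mu_i(x)\ge0$. By (11), condition (a) of Lemma 2 thus holds with tolerance $o(1)$ for

$$V=\{\pm v_i/\|v_i\|_H:\ i\notin P\}.$$

Let $G=\|\xi+s\|_H^2-\|\xi\|_H^2$. Dividing (5) by $t^2/2$ and using (10), we get

$$G\le2\gamma\langle\xi,s\rangle+o(1)=\gamma\big(G-\|s\|_H^2\big)+o(1).$$

Hence $G\le-\gamma\|s\|_H^2+o(1)$. So, for any given $\eta>0$, both (a) and (b) hold once $t$ is small enough.

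*Step 3: invariance.* Take $M$ from Lemma 2, and choose $\eta$ with $M\eta^2\le\rho^2/2$. Then choose $\rho_0\le\rho$ so that (14), (a) and (b) hold whenever $t<\rho_0$, and so that $\Phi(\xi(x))<\rho^2/2$ on $W(\rho_0)$. The last requirement can be met because $\Phi(\bar d)=0$.

Suppose that $y^0,\dots,y^l$ belong to $W(\rho)$ and have $t<\rho_0$. By (14), $0<t(y^{l+1})<\rho_0$ and $\xi_U(y^{l+1})=\xi_U(y^0)$. Proposition 1(iii) and Lemma 2 then give

$$\|\xi(y^{l+1})-\bar d\|_H^2\le\Phi(\xi(y^{l+1}))\le\Phi(\xi(y^0))+M\eta^2<\rho^2.$$

By induction, the sequence stays in $W(\rho)$. The assertion on $U$ follows from (13).

*Step 4: the rate.* Write $t_l=t(y^l)$, so that $t_{l+1}=(1-\alpha_l)t_l$. Let $\sigma_0$ be the local modulus of strong convexity. By monotonicity and (5),

$$\tfrac{\sigma_0}2\|y^{l+1}-y^l\|^2\le-\nabla f(y^l)^T(y^{l+1}-y^l)\le\tfrac1\gamma\big(h(y^l)-h(y^{l+1})\big).$$

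Since $W(\rho)$ is bounded away from the vertices, summing and using (12) gives a constant $C$ with $\sum_{r\ge k}\alpha_r^2\le Ct_k^2$ for all $k$.

Suppose $t_l\le t_0/2$, and let $k<l$ be the last index with $t_k\ge2t_l$. Then $t_k\le2t_{k+1}<4t_l$. By the Cauchy-Schwarz inequality,

$$\frac12\le1-\frac{t_l}{t_k}\le\sum_{r=k}^{l-1}\alpha_r\le\sqrt{Cl}\;t_k\le4\sqrt{Cl}\;t_l.$$

Thus $t_l^2\ge\min\{t_0^2/4,\ 1/(64Cl)\}$ for every $l\ge1$. Since $h(y^l)\ge\kappa_1t_l^2$, the proof is complete. $\square$

We can now state the counterpart of Theorem 1.

**Theorem 3.** *Let Assumption 1 hold and $0<\epsilon<\epsilon^*$. Every neighborhood of $x^*$ contains a nonempty open subset $\Omega$ of $\Delta$ such that every run of Algorithm 1 starting in $\Omega$ is infinite and satisfies*

$$h(x^k)=\Theta(1/k),\qquad \|x^k-x^*\|=\Theta(1/\sqrt k).$$

*The variables in $U$ vanish at $x^*$, but they are never estimated active.*

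*Proof.* Steps 3 and 5 are admissible moves. If $P=\emptyset$, take $\Omega=W(\rho_0)$.

Otherwise, fix $\bar x=x^*+t\bar d\in W(\rho_0)$. Let $\Omega$ consist of the points $x\in\Delta$ in a small open ball around $\bar x$ that satisfy

$$\sum_{i\in D\setminus U}x_i<\pi:=\sum_{i\in P}x_i.$$

This set is open and nonempty. By (13) and continuity, $P\subseteq A_\epsilon(x)\subseteq P\cup(D\setminus U)$ on $\Omega$. So $m_\epsilon(x)\le2\pi$, and $a_\epsilon(x)\ge c'\pi$ for a constant $c'>0$.

For a small enough ball, (9) gives $L\|p^0\|^2\le8L\pi^2\le a_\epsilon(x^0)$, and so $\beta^0=1$. Then $\tilde x^0$ lies in $\Delta'$ and is close to $\bar x$, hence it lies in $W(\rho_0)$.

In either case, Theorem 2 gives the lower bound and the assertion on $U$. On $W(\rho)$, local convexity gives $g(x)\ge\nabla f(x)^T(x-x^*)\ge h(x)>0$. The run is therefore infinite. Moreover, (8) yields $h(x^{k+1})\le h(x^k)-c''h(x^k)^2$ for $k\ge1$ and some $c''>0$, so $h(x^k)=O(1/k)$. The estimate on the distance follows from (12). $\square$

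**Corollary 1.** *Let Assumption 1 hold. For $0<\epsilon\le1/(nL)$, AS-FW converges linearly or finitely from all starting points near $x^*$ if and only if strict complementarity holds. If strict complementarity fails, then for every $0<\epsilon<2/(nL)$ the error of AS-FW is at least a constant multiple of $1/k$ from a nonempty open set of starting points.*

*Proof.* If $D=\emptyset$, apply Lemma 1 and Theorem 1. This recovers the implication proved in [2].

If $D\ne\emptyset$, then $n\ge3$, so $\epsilon<2/(nL)\le\epsilon^*$ by Proposition 1(i). By (9), the full zeroing step satisfies (5) with $1-nL\epsilon/2$ in place of $\gamma$. All moves of AS-FW are thus admissible for the constant $\min\{\gamma,1-nL\epsilon/2\}$. The proof of the lower bound in Theorem 3 then applies unchanged. $\square$

### 4.3 Choosing the parameter by sorting

It is not necessary to know $\epsilon^*$. Let $I=\{i:\ x_i>0,\ \mu_i(x)>0\}$, and set $r_i=x_i/\mu_i(x)$ for $i\in I$. The function $\epsilon\mapsto\psi_\epsilon(x)$ changes only at these ratios, so it can be maximized by sorting them. This choice gives a global rate that does not depend on the position of $x^*$.

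**Theorem 4.** *Let $f$ be $\sigma$-strongly convex on $\Delta$. At iteration $k$ of Algorithm 1, use a value of $\epsilon$ that maximizes $\psi_\epsilon(x^k)$. Then, from every starting point and at every iteration,*

$$h(x^{k+1})\le\Big(1-\frac{\gamma\delta}{11}\,\frac{\sigma}{nL}\Big)h(x^k).$$

*Proof.* Write $x=x^k$ and $\Psi=\max_\epsilon\psi_\epsilon(x)$. For every $\epsilon>0$, we have $a_\epsilon=\sum_{r_i\le\epsilon}r_i\mu_i^2$ and $m_\epsilon=\sum_{r_i\le\epsilon}r_i\mu_i$. Since $\psi_\epsilon\le\Psi$,

$$a_\epsilon\le\Psi+\sqrt{2L\Psi}\,m_\epsilon\le\Psi+\frac{a_\epsilon}2+L\Psi\sum_{r_i\le\epsilon}r_i.$$

Hence $a_\epsilon\le2\Psi+2L\Psi\sum_{r_i\le\epsilon}r_i$. Put $\epsilon=1/(2\sigma s)$ and integrate over $s\in(0,1)$. Index $i$ receives the weight $\min\{1,1/(2\sigma r_i)\}$, and we obtain

$$\sum_{i\in I}\min\Big\{x_i\mu_i,\frac{\mu_i^2}{2\sigma}\Big\}\le\Big(2+\frac{nL}\sigma\Big)\Psi\le\frac{2nL}\sigma\Psi.$$

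With $z=x-x^*$, strong convexity gives $h(x)\le\sum_i(\mu_iz_i-\frac\sigma2z_i^2)$. Since $z_i\le x_i$, a term with $i\in I$ is at most $\min\{x_i\mu_i,\mu_i^2/(2\sigma)\}$. A term with $\mu_i\le0$ is at most $g^2/(2\sigma)$. The other terms are nonpositive. Thus

$$h(x)\le\frac{nL}\sigma\Big(2\Psi+\frac{g^2}{2L}\Big).$$

Let $\Gamma=h(x^k)-h(x^{k+1})$. By (7), $\Psi\le\Gamma/(\gamma\delta)$. By (8), either $\Gamma\ge\gamma g/3\ge\gamma h(x)/3$, or $g^2/(2L)\le9\Gamma/(\gamma\delta)$. The claim follows in both cases. $\square$

**Remark 2.** This rate has the same order as the one proved for the away-step method in [10], and it needs no counting of drop steps. It does not improve on the bounds of [11, 12], which depend on the sparsity of the solution instead of $n$.

## 5 Minimization problems over the $\ell_1$-ball

In the least-squares tests of [1], which start at the origin, the estimate brought no significant gain with the plain Frank-Wolfe direction. The method used there faces an obstruction that no value of $\epsilon$ removes.

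Its zeroing step [1, Algorithm 8, Step 6] changes one coordinate by the total absolute value of those it deletes. By the triangle inequality, it never reduces the slack $\tau-\|x\|_1$ of the constraint $\|x\|_1\le\tau$. The classical zigzagging argument of [6, 7] can therefore be applied to the slack.

**Proposition 3.** *Let $\varphi(x)=\frac12\|Bx-b\|^2$ have minimum $\varphi^*$ over $\|x\|_1\le\tau$. Assume that all minimizers lie on the boundary and that none is a vertex. Let $\|x^0\|_1<\tau$ and, for all $k$,*

$$\|\tilde x^k\|_1\le\|x^k\|_1,\qquad\varphi(\tilde x^k)\le\varphi(x^k),\qquad x^{k+1}=\tilde x^k+\alpha^k(w^k-\tilde x^k).$$

*Here $w^k$ is a vertex, $\alpha^k\in[0,1)$, and the last move has nonpositive slope and satisfies (5) for $\varphi$. Then $h_k=\varphi(x^k)-\varphi^*$ is not $O(k^{-1-\nu})$ for any $\nu>0$.*

*Proof.* Suppose $h_k=O(k^{-1-\nu})$. Then $\|x^k\|_1\to\tau$. Since

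$$\tau-\|x^{k+1}\|_1\ge(1-\alpha^k)(\tau-\|x^k\|_1)>0,$$

we must have $\sum_k\alpha^k=\infty$.

For a minimizer $x^*$, we have $\frac12\|B(\tilde x^k-x^*)\|^2\le h_k\to0$, and no vertex $w$ satisfies $Bw=Bx^*$. So $\|B(w^k-\tilde x^k)\|$ is eventually bounded away from zero. As in Step 4 of Theorem 2, this gives $(\alpha^k)^2\le C(h_k-h_{k+1})$ for large $k$. Therefore, for large $r$,

$$\sum_{2^r\le k<2^{r+1}}\alpha^k\le\sqrt{C\,2^rh_{2^r}}=O(2^{-r\nu/2}).$$

These bounds are summable, which is a contradiction. $\square$

This obstruction is removed by including the slack in the estimate, that is, by applying Algorithm 1 to the simplex reformulation [1, (66)]. Theorem 1 then applies whenever that reformulation satisfies Assumption 1.

## 6 Examples

In each example, $x^*=(\frac12,\frac12,0,\dots,0)$ and $D=\{3,\dots,n\}$. The objective is strongly convex on $\Delta$, and Assumption 1 holds.

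### 6.1 No monotone zeroing rule can replace the line search

Call *zeroing step* any move from $x$ to a point $y\in\Delta$, $y\ne x$, such that each coordinate satisfies $y_i=0$ or $y_i\ge x_i$. This covers every estimate and every way of sharing the freed mass. In particular, it covers the backtracking on $\epsilon$ used in [1, Section 6].

**Proposition 4.** *Let $n=3$, $\gamma\in(0,1)$ and $f(x)=\frac12(x_1-x_2-3x_3)^2+\frac12x_3^2$. There is a nonempty open set of starting points from which every sequence made of admissible (FW) moves and of zeroing steps that do not increase $f$ satisfies $h(y^l)\ge c/(l+1)$ for some $c>0$.*

*Proof.* Here $\theta=1$, $\bar d=(1,-2,1)$ and $t=x_3$. For small $\rho$, the points of $W(\rho)$ satisfy $|x_1-x_2-3t|\le t/2$, and so $f(x)\le5t^2/8$.

Consider a zeroing step from such a point. If $y_1y_2=0$, then $f(y)$ is bounded away from zero. Otherwise $y_3=0$ and $y_1-y_2\ge x_1-x_2-t\ge3t/2$, so $f(y)\ge9t^2/8$.

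For small $\rho$, every zeroing step from $W(\rho)$ thus increases $f$. Only (FW) moves are available there, and Theorem 2 with $\epsilon=1/2$ applies by induction. $\square$

### 6.2 The Hessian does not decide the critical case

Let $n=3$, $w=x_1-x_2$, $t=x_3$ and

$$f(x)=\tfrac12w^2+\tfrac12t^2+\tfrac\kappa3t^3,\qquad\kappa\in\{0,2\}.$$

The two functions have the same Hessian at $x^*$, with $\epsilon^*=1$. A direct computation gives

$$\mu_3(x)=(1-t)(t+\kappa t^2)-w^2,\qquad g(x)\ge|w|.$$

Run Algorithm 1 with $\epsilon=1$.

- If $\kappa=0$, then $\mu_3(x)<t$ whenever $t>0$, so the estimate is empty on $W(\rho)$ for small $\rho$. The moves are then also admissible for $\epsilon=1/2$, and Theorem 2 gives sublinear runs.
- If $\kappa=2$ and $t\le3/8$, there are two cases. If $|w|\le t/2$, then $\mu_3(x)\ge t$ and $a_1(x)\ge t^2$. Otherwise, $g(x)\ge|w|>t/2$. So (4) holds, and the rate is linear by the proof of Theorem 1.

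### 6.3 Recognizing the slow regime is NP-hard

**Proposition 5.** *It is NP-hard to decide whether Algorithm 1 with $\epsilon=1$ has an infinite run that does not converge linearly. This holds even for quadratics that are strongly convex on $\Delta$ and whose minimizer is given.*

*Proof.* Consider a graph with $q$ vertices, adjacency matrix $Y$ and stability number $s$. The Motzkin-Straus theorem [17] states that the minimum of $u^T(I+Y)u$ over the unit simplex is $1/s$. For an integer $r\ge1$, set $n=q+2$ and

$$S=I+\frac{(r+\frac12)(I+Y)-ee^T}{2q(r+1)},\qquad f(x)=\tfrac12(x_1-x_2)^2+\tfrac12x_D^TSx_D.$$

Then $S\succeq I/2$, and $S$ is the Schur complement of Subsection 2.1. If $s\le r$, then $S-I$ is strictly copositive, so $\epsilon^*<1$. If $s>r$, then $S-I$ is not copositive, so $\epsilon^*>1$. By Theorems 1 and 3, a run that does not converge linearly exists exactly when $s>r$. $\square$

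## 7 Conclusions

Under Assumption 1, the estimate $x_i\le\epsilon\mu_i(x)$ stops the zigzagging of Algorithm 1 near the solution when $\epsilon S-I$ is strictly copositive. It fails on an open set of starting points when $\epsilon S-I$ is not copositive. The remaining boundary case depends on more than the Hessian.

At a degenerate solution, the parameters for which [1, 2] guarantee descent all lie in the slow regime, and in general no monotone zeroing rule avoids it. Backtracking along the zeroing direction, rather than on $\epsilon$, makes the fast regime available.

We have not treated non-isolated minimizers, which can arise when a general polytope is rewritten as a simplex.
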